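# Conditional Separability in Matrix GARCH Models: Characterization and Testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** The matrix GARCH model assumes that the conditional covariance of an $m\times n$ matrix time series is separable, that is, the Kronecker product of a row factor and a column factor. We show that this assumption can be tested without specifying or estimating either factor. If the innovations have finite fourth moments, and have independent rows or columns or are spherical from one side, then an explicit quartic polynomial of the current observation is a martingale difference, however the factors evolve. Among conditionally elliptical processes with finite conditional fourth moments, this property characterizes separability. Under a further moment bound on the innovations, it yields a test that is valid in finite samples and consistent against every stationary ergodic non-separable process in that class. We then study Gaussian alternatives with bounded eigenvalues. Suppose that the row and column factors react arbitrarily to past data, and that the innovation covariance has a spectrally small, non-separable departure from the identity, of relative Frobenius size $\varepsilon$. Then $O\{(m/n+n/m)\varepsilon^{-2}\}$ observations suffice. For comparable $m$ and $n$, this number is optimal and free of the dimension. When the whole covariance matrix may react to past data, order $mn\,\varepsilon^{-2}$ observations are necessary and sufficient to detect a small average departure of size $\varepsilon$.

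**Keywords:** conditional separability; Kronecker product; martingale difference; matrix GARCH model; minimax testing; model diagnostic checking.

## 1 Introduction

Returns classified by two characteristics, such as sector and market, form a matrix time series $X_t$. To describe its conditional heteroskedasticity, Yu, Li, Jiang and Zhu (2023) propose the matrix GARCH model, in which $\mathrm{vec}(X_t)$ has conditional covariance $V_t\otimes U_t$. This separable form lowers the number of parameters from order $m^2n^2$ to order $m^2+n^2$, and it gives $U_t$ and $V_t$ their meaning as row and column risk. The tensor model of Yu, Zhu and Zhu (2025) adopts the same form. The Tensor-BEKK model of Gong and Jiang (2026) does not, as it places Kronecker structure on the coefficients instead. It is therefore important to know whether the data can support a separable conditional covariance at all.

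Existing methods do not settle this question. The portmanteau test of Yu et al. (2023) examines one fitted recursion, and only through the norms of its residuals. Separability tests are developed by Aston, Pigoli and Tavakoli (2017) and Guggenberger, Kleibergen and Mavroeidis (2023), and more recently by Sung and Hoff (2025), Masak, Mayrhofer and Radojičić (2026), and Virta and Matsuda (2026). They concern one covariance matrix shared by all observations. Under a matrix GARCH model, the unconditional covariance $E(V_t\otimes U_t)$ is generally not separable, so their null hypothesis fails even when the model is correct. The difficulty is that each pair $(U_t,V_t)$ is seen through a single matrix, and that any matrix of the given size is compatible with some pair.

In this paper, we first show that separability is nevertheless a parameter-free moment restriction. We give a quartic polynomial $Y$ with $E\{Y(X_t)\mid\mathcal F_{t-1}\}=0$ for all predictable factors, under mild structure on the innovations. For conditionally elliptical processes with finite conditional fourth moments, the converse also holds.

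Next, we turn this restriction into a test. Given a moment bound on the innovations, its level is controlled for every $m$, $n$ and $T$, with no stationarity or moment condition on $X_t$. It is consistent against all stationary ergodic alternatives in the elliptical class just described.

Further, we determine how many observations are needed against Gaussian alternatives with bounded eigenvalues. The answer depends on which part of the covariance reacts to the past. With arbitrary row and column feedback, and a fixed, spectrally small departure in the innovation covariance, a bounded number of observations suffices as $m$ and $n$ grow proportionally. Unrestricted feedback multiplies the required sample size by $mn$, and we show that no test avoids this cost. To our knowledge, the characterization and these results under feedback are new.

Several tools are borrowed. The partial trace approximation comes from Aston et al. (2017), and partial transposition is the device of Peres (1996). The degree-four identity is related to the classical fact that only even partitions contribute to averages over the orthogonal group (Macdonald, 1995, Chapter VII). The test combines the $U$-statistic of Cai and Ma (2013), the instrument idea of Bierens (1982), and test supermartingales (Ramdas et al., 2023).

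The rest of the paper proceeds as follows. Section 2 specifies the null model, and Section 3 characterizes it. Section 4 constructs the test. Section 5 studies its power, Section 6 treats tensors, and Section 7 concludes. All theorems are proved in the Appendix.

Throughout, $m,n\ge2$, $N=mn$ and $x_t=\mathrm{vec}(X_t)$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Frobenius inner product and norm, and $\|\cdot\|_{spec}$ for the spectral norm. Conditional expectations are integrals against conditional laws, so they require no unconditional moments.

## 2 Conditionally Separable Model

Let $X_t$ be adapted to a filtration $\{\mathcal F_t\}$, which may contain unobserved variables. Consider
$$X_t=A_tZ_tB_t',\qquad t=1,\dots,T,\tag{1}$$
where $A_t\in\mathbb R^{m\times m}$ and $B_t\in\mathbb R^{n\times n}$ are $\mathcal F_{t-1}$-measurable and otherwise arbitrary. The matrix GARCH model takes $A_t=U_t^{1/2}$ and $B_t=V_t^{1/2}$, with particular recursions for $U_t$ and $V_t$. Model (1) also covers latent volatility, structural breaks and explosive paths. We need two assumptions on the innovations.

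**Assumption 2.1.** Given $\mathcal F_{t-1}$, $\mathrm{vec}(Z_t)$ has mean zero, identity covariance and finite fourth moments. In addition, one of the following holds conditionally:

(i) the rows of $Z_t$ are independent, or its columns are independent;

(ii) $OZ_t\overset d=Z_t$ for all orthogonal $O$, or $Z_tO\overset d=Z_t$ for all orthogonal $O$.

**Assumption 2.2.** For every polynomial $p$ of degree at most four,
$$E\{|p(Z_t)|^3\mid\mathcal F_{t-1}\}\le K\,[E\{p(Z_t)^2\mid\mathcal F_{t-1}\}]^{3/2}<\infty .$$

Assumption 2.1(i) allows skewness and arbitrary kurtosis, while (ii) includes the matrix $t$ distributions. Assumption 2.2 holds with $K=64$ for Gaussian innovations in every dimension, by hypercontractivity. It holds with some finite $K$ for any fixed law with twelve moments, since norms on a finite-dimensional space are equivalent. All innovation laws simulated by Yu et al. (2023) satisfy both assumptions.

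Fix $K\ge64$, and let $\mathcal H_0(K)$ be the class of laws of processes (1) under these assumptions. This class is preserved when $X_t$ is multiplied on the left and right by predictable square matrices. Hence the data may first be standardized by any volatility filter fitted to past observations, whether or not the filter is correct.

## 3 Martingale Characterization

Let $\mathbb S$ be the space of symmetric $N\times N$ matrices. Index their entries as $S_{ia,jb}$, where $i,j\le m$ and $a,b\le n$, so that $(B\otimes A)_{ia,jb}=A_{ij}B_{ab}$. Define the partial traces and the partial transpose by
$$\mathcal R(S)_{ij}=\sum_aS_{ia,ja},\qquad \mathcal C(S)_{ab}=\sum_iS_{ia,ib},\qquad S^\sharp_{ia,jb}=S_{ib,ja}.$$
The maps $S\mapsto S_\pm=(S\pm S^\sharp)/2$ are complementary orthogonal projections. Their ranges $\mathbb S_+$ and $\mathbb S_-$ are spanned by the products $B\otimes A$ with both factors symmetric and both antisymmetric, respectively. Both partial traces vanish on $\mathbb S_-$. Put
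$$\mathcal Q(S)=\mathrm{tr}(S)S_+-\mathcal C(S)\otimes\mathcal R(S).$$
A positive definite $\Sigma$ is separable exactly when $\Sigma_-=0$ and $\mathcal Q(\Sigma)=0$.

We now replace $\Sigma$ in these two equations by its realized value $xx'$, where $x=\mathrm{vec}(X)$:
$$Y(X)=(xx')_-+\frac1N\left\{\|X\|^2(xx')_+-X'X\otimes XX'\right\}.\tag{2}$$
The first term collects the $2\times2$ minors of $X$. The second is $\mathcal Q(xx')/N$. Since $\mathcal Q$ is quadratic, such a substitution would ordinarily create a bias. Under separability the bias terms cancel exactly. Write $Y_t=Y(X_t)$, and define
$$M(\Sigma)=\Sigma_-+\frac1N\left\{\mathcal Q(\Sigma)+4(\Sigma_+\Sigma_-+\Sigma_-\Sigma_+)_+\right\}.\tag{3}$$

**Theorem 1.** *(i) Under model (1) and Assumption 2.1, $E(Y_t\mid\mathcal F_{t-1})=0$.*

*(ii) Suppose that, given $\mathcal F_{t-1}$, $x_t$ is centered elliptical with finite fourth moments and positive definite covariance $\Sigma_t$. Then $E(Y_t\mid\mathcal F_{t-1})=0$ if and only if $\Sigma_t$ is separable. In the Gaussian case, $E(Y_t\mid\mathcal F_{t-1})=M(\Sigma_t)$.*

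The matrix $M(\Sigma)$ also measures the size of a departure. Let $\Delta=\Sigma-\mathcal C(\Sigma)\otimes\mathcal R(\Sigma)/\mathrm{tr}(\Sigma)$, and suppose that $\kappa^{-1}I\preceq\Sigma\preceq\kappa I$. By (3),
$$M(\Sigma)_-=\Delta_-,\qquad \|M(\Sigma)_+-N^{-1}\mathrm{tr}(\Sigma)\Delta_+\|\le8\kappa\|\Delta_-\|.$$
So $\|M(\Sigma)\|$ and $\|\Delta\|$ agree up to factors depending only on $\kappa$.

Some restriction on the conditional law is needed in part (ii). Independent draws from a mixture of two matrix normal laws can have a non-separable covariance. Yet they follow model (1) once the mixture labels are added to the filtration.

## 4 Model Diagnostic Checking

By Theorem 1, under the null no predictable direction is correlated with $Y_t$. We use two kinds of directions. The first is the running sum of past values, which gives
$$D_t=\frac1{TN}\Big\langle\sum_{s<t}Y_s,\;Y_t\Big\rangle .$$
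For the second, let $h_1,h_2,\dots$ enumerate the $\mathbb S$-valued functions of finitely many lagged observations that are finite rational combinations of indicators of rational boxes. Let $h_{j,t}$ be the value of $h_j$ at time $t$, set to zero when the lags are unavailable.

With $c=6K^2$ and $g(u)=\max\{1/2,\;1+u-cu^2\}$, define
$$\Lambda_t=\sum_{j=1}^T\frac1{2j(j+1)}\left\{\prod_{s\le t}g(2^{-j}D_s)+\prod_{s\le t}g(\langle h_{j,s},Y_s\rangle)\right\}.$$
Our test at level $\alpha$ rejects when $\phi_T=1$, where
$$\phi_T=\mathbf 1\Big\{\max_{t\le T}\Lambda_t\ge1/\alpha\Big\}.$$
It involves no parameter estimation.

**Theorem 2.** *For all $m,n\ge2$ and $T\ge1$, $P(\phi_T=1)\le\alpha$ under every law in $\mathcal H_0(K)$.*

**Theorem 3.** *Let $\{X_t\}_{t\in\mathbb Z}$ be strictly stationary and ergodic, and satisfy the hypothesis of Theorem 1(ii) for its natural filtration. If $\Sigma_t$ is non-separable with positive probability, then almost surely $\phi_T=1$ for all large $T$.*

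Theorem 3 applies, for example, to stationary ergodic BEKK, DCC and Tensor-BEKK processes that have spherical innovations with four moments and are not conditionally separable. A rejection rules out every law in $\mathcal H_0(K)$ at once, so it cannot be remedied by changing the recursions for $U_t$ and $V_t$.

## 5 Power in Large Dimensions

### 5.1 Row and column feedback

The alternative closest to the matrix GARCH model keeps its dynamics but has a non-separable innovation covariance:
$$X_t=U_t^{1/2}Z_tV_t^{1/2},\qquad \mathrm{vec}(Z_t)\mid\mathcal F_{t-1}\sim N(0,I+H),\qquad\mathcal R(H)=0,\quad\mathcal C(H)=0.\tag{4}$$
Here $H\in\mathbb S$ is nonrandom, and $U_t,V_t$ are arbitrary predictable positive definite matrices. The constraints on $H$ leave the row and column covariances of $Z_t$ unchanged. Thus $I+H$ is a core covariance in the sense of Hoff, McCormack and Zhang (2023), and it is separable only if $H=0$.

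Under (4), the variables $\|Z_t\|^2-N$ are independent and centered. At the true factors, all autocorrelations underlying the portmanteau test of Yu et al. (2023) are therefore zero, whatever $H$ is. Write $|H|_\sharp=\|H_+\|_{spec}+\|H_-\|_{spec}$.

**Theorem 4.** *Let $\alpha,\beta\in(0,1)$ and $\kappa\ge1$. There exist $r_0=r_0(\kappa)>0$ and $C=C(\alpha,\beta,\kappa,K)$ with the following property. Suppose that (4) holds with $|H|_\sharp\le r_0$ and $\varepsilon=\|H\|/\sqrt N>0$. If*
$$T\ge C\Big(\frac mn+\frac nm\Big)\varepsilon^{-2},$$
*then*
$$P\big(\phi_T=0,\text{ and all eigenvalues of }U_t,V_t\text{ lie in }[\kappa^{-1},\kappa]\text{ for }t\le T\big)\le\beta.$$

The test does not know $U_t$ or $V_t$, and they may be chosen from past data with the aim of defeating it. Still, for fixed $\varepsilon$ and comparable $m$ and $n$, the required sample size does not grow with the dimension. Since $(aU_t,V_t/a)$ gives the same model, the eigenvalue bounds may be checked under any predictable normalization.

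### 5.2 General feedback

For a general conditionally Gaussian process, we measure the departure by $\bar M=T^{-1}\sum_{t\le T}M(\Sigma_t)$.

**Theorem 5.** *Let $\alpha,\beta\in(0,1)$ and $\kappa\ge1$. Suppose that $x_t\mid\mathcal F_{t-1}\sim N(0,\Sigma_t)$, and that all $M(\Sigma_t)$ lie in a nonrandom linear space of dimension $k$. There is $C=C(\alpha,\beta,\kappa,K)$ such that, if $T\ge C(1+k/N)\varepsilon^{-2}$, then*
$$P\big(\phi_T=0,\ \Sigma_t\preceq\kappa I\text{ for }t\le T,\ \|\bar M\|\ge\varepsilon\sqrt N\big)\le\beta.$$

A constant covariance has $k\le1$, so order $\varepsilon^{-2}$ observations suffice for all $m$ and $n$. An unrestricted process has $k\le N^2$, so order $N\varepsilon^{-2}$ observations always suffice. The next theorem shows that neither order can be improved.

**Theorem 6.** *Let $\alpha,\beta>0$ with $\alpha+\beta<1$, and let $r_0\in(0,1)$. There is $c_0=c_0(\alpha,\beta,r_0)>0$ such that the following hold for all $m,n\ge2$ and $T\ge1$.*

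*(i) Let $\phi$ have level $\alpha$ for i.i.d. $N(0,I)$ data. Then there is an $H$ as in (4), with $|H|_\sharp\le r_0$ and $\|H_-\|^2\ge c_0N/T$, such that $P(\phi=0)>\beta$ for i.i.d. $N(0,I+H)$ data.*

*(ii) Let $\phi$ have level $\alpha$ on $\mathcal H_0(64)$. Then there is a conditionally Gaussian process, with $\Sigma_t$ a function of past observations, such that*
$$P\big(\phi=0,\ \tfrac12I\preceq\Sigma_t\preceq2I\text{ for }t\le T,\ \|\bar M\|^2\ge c_0N\min\{1,N/T\}\big)>\beta.$$

In part (i), both $\|H\|$ and $\|M(I+H)\|$ are at least $\|H_-\|$. Hence Theorem 4 is rate optimal when $m\asymp n$. Its rate is the one that Cai and Ma (2013) obtain for testing a known covariance, so unknown row and column dynamics cost only a constant factor.

Part (ii) describes a different regime. With unrestricted feedback, an average departure of constant relative size can remain hidden from every valid test for $mn$ periods.

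## 6 Tensor Time Series

Consider a tensor series of order $d$, with every mode of size at least two. Under the null, it is obtained by multiplying each mode of an innovation tensor by a predictable matrix. Suppose that the standardized innovations conditionally have independent entries or are spherical as a vector, and that they satisfy Assumption 2.2. Then each of the $d$ unfoldings follows model (1). Applying $\phi_T$ to each unfolding at level $\alpha/d$ gives a test of level $\alpha$.

Conversely, regard $\Sigma_t$ as a tensor of order $d$ by grouping the two indices of each mode. If every unfolding of the data has separable covariance, then every unfolding of this tensor has rank one. So $\Sigma_t$ is a Kronecker product of $d$ factors. By Theorem 3, the combined test is therefore consistent against every stationary ergodic, conditionally elliptical alternative satisfying the conditions of that theorem.

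## 7 Concluding Remarks

We have shown that the structural assumption of the matrix GARCH model can be checked separately from its dynamics. For conditionally elliptical data with finite conditional fourth moments, it is equivalent to one explicit martingale restriction. For the Gaussian alternatives of Section 5, the resulting test is rate optimal under row and column feedback with comparable dimensions, and also under unrestricted feedback.

Some questions remain. The constant $c$ is very conservative, and we have not studied numerical performance, so a sharper calibration is needed for routine use. We also do not know whether the factor $m/n+n/m$, or the smallness condition on $H$, is necessary in Theorem 4.

## Appendix: Proofs

Constants $C$ may change from line to line and never depend on $m,n,T$. The symbol $O_p$ is uniform in $m,n,T$. We use the following standard facts.

**(F1)** A polynomial $p$ of degree at most $d$ in Gaussian variables satisfies $\|p\|_{L^q}\le(q-1)^{d/2}\|p\|_{L^2}$ for $q\ge2$ (Janson, 1997, Chapter 5). Consequently, $E(p_1p_2)\le C\,Ep_1\,Ep_2$ for nonnegative polynomials of bounded degree.

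**(F2)** Let $x\sim N(0,\Sigma)$ with $\Sigma\preceq\kappa I$. For smooth $f$, we have $\mathrm{Var}f\le\kappa E\|\nabla f\|^2$ and $Ee^{\lambda(f-Ef)}\le Ee^{\pi^2\kappa\lambda^2\|\nabla f\|^2/8}$. An $L$-Lipschitz function of $x$, once centered, is sub-Gaussian with variance proxy $C\kappa L^2$ (Pisier, 1986).

**(F3)** A nonzero Gaussian polynomial of degree at most four satisfies $P(|p|\le uE|p|)\le Cu^{1/4}$ (Carbery and Wright, 2001).

**(F4)** For an $N\times q$ standard Gaussian matrix $\mathsf G$, we have $E\|\mathsf G\|_{spec}\le\sqrt N+\sqrt q$. If $q\ge N$, all singular values lie in $\sqrt q\pm(\sqrt N+u)$ with probability at least $1-2e^{-u^2/2}$ (Davidson and Szarek, 2001).

### A.1 Proof of Theorem 1

Let $x\sim N(0,\Sigma)$. The Isserlis formula gives $E\|x\|^2xx'=\mathrm{tr}(\Sigma)\Sigma+2\Sigma^2$. It also gives
$$E\sum_{k,l}X_{il}X_{jl}X_{ka}X_{kb}=\mathcal R(\Sigma)_{ij}\mathcal C(\Sigma)_{ab}+\sum_{k,l}(\Sigma_{il,ka}\Sigma_{jl,kb}+\Sigma_{il,kb}\Sigma_{jl,ka}),$$
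which says that
$$E(X'X\otimes XX')=\mathcal C(\Sigma)\otimes\mathcal R(\Sigma)+2\{(\Sigma^\sharp)^2\}_+ .$$
Since $\Sigma^2-(\Sigma^\sharp)^2=2(\Sigma_+\Sigma_-+\Sigma_-\Sigma_+)$, we obtain $EY=M(\Sigma)$.

For an elliptical law, the fourth moments are the Gaussian ones multiplied by a positive constant. Only the term in braces in (3) is affected, and it lies in $\mathbb S_+$. Thus $EY=0$ if and only if $\Sigma_-=0$ and $\mathcal Q(\Sigma)=0$. This proves (ii), and also (i) for Gaussian innovations.

For (i) in general, condition on $\mathcal F_{t-1}$ and write $X=AZB'$. By transposition, it suffices to treat independent rows and left-spherical innovations.

*Independent rows.* The quadratic part of $Y$ has mean $(BB'\otimes AA')_-=0$. The quartic form $\Psi(X)=\mathcal Q(xx')$ vanishes whenever $X$ has rank at most one. Write $X=X^\circ+X^\bullet$, where $X^\bullet=Ae_iz_i'B'$ is the contribution of row $i$. The two summands are independent and centered.

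Expand $\Psi(X^\circ+X^\bullet)$ by its degree in $X^\bullet$. The terms of degree one and three have mean zero, and the term of degree four is $\Psi(X^\bullet)=0$. So $E\Psi(X)$ depends on the law of $z_i$ only through its covariance. Replacing the rows by Gaussian rows one at a time gives $E\Psi(X)=0$.

*Left-spherical innovations.* For an $m\times n$ matrix $W$, let $f(W)$ be the average of $Y(AOW)$ over Haar-distributed $O$. Then $f$ is a polynomial that depends on $W$ only through $W'W$. If the rows of $W$ are i.i.d. $N(0,V)$, the Gaussian case gives $Ef(W)=EY(AW)=0$. Hence
$$\int f(W)e^{-\mathrm{tr}(\Theta W'W)}\,dW=0\quad\text{for all }\Theta\succ0 .$$
Uniqueness of the Laplace transform gives $f=0$. Therefore $EY(AZB')=Ef(ZB')=0$. ∎

### A.2 Proofs of Theorems 2 and 3

**Lemma 1.** *If $ED=0$, $ED^2=\sigma^2<\infty$ and $E|D|^3\le K\sigma^3$, then $Eg(D)\le1$. Moreover, $\log g(u)\ge u-3cu^2$ and $|\log g(u)|\le\min\{1,C|u|\}$.*

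*Proof.* Put $w=c\sigma^2$. We have $g(u)=1+u-cu^2+\max\{cu^2-u-1/2,0\}$, and
$$cu^2-u-1/2\le(c+1)u^2-1/4\le(c+1)^{3/2}|u|^3 .$$
Thus $Eg(D)\le1-w+\sqrt2Kw^{3/2}$, which is at most one if $K\sqrt w\le1/\sqrt2$.

Otherwise, use $g(u)\le1+1/(2c)-\min\{cu^2,1\}/2$. With $\zeta=cD^2$, apply Hölder's inequality to
$$\zeta=\min\{\zeta,1\}^{1/3}\big(\zeta\max\{\zeta,1\}^{1/2}\big)^{2/3}.$$
This gives $E\min\{\zeta,1\}\ge w/(1+K\sqrt w)^2\ge1/(6K^2)=1/c$. So again $Eg(D)\le1$.

Finally, let $v=g(u)-1\in[-1/2,1/4]$. Then $v\ge u-cu^2$ and $|v|\le(1+\sqrt{c/2})|u|$. The remaining claims follow from $\log(1+v)\ge v-v^2$ and $|\log(1+v)|\le\min\{1,2|v|\}$. ∎

*Proof of Theorem 2.* For predictable $W_t$, the variable $\langle W_t,Y_t\rangle$ is a polynomial of degree at most four in $Z_t$. By Theorem 1, Assumption 2.2 and Lemma 1, $E\{g(\langle W_t,Y_t\rangle)\mid\mathcal F_{t-1}\}\le1$. So $\Lambda_t$ is a nonnegative supermartingale with $\Lambda_0\le1$, and Ville's inequality gives the result. ∎

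*Proof of Theorem 3.* Let
$$W=E(Y_0\mid\mathcal F_{-1})\,\mathbf 1\{E(\|Y_0\|\mid\mathcal F_{-1})\le L\}.$$
By Theorem 1(ii), for large $L$ the variable $\langle W,Y_0\rangle$ is integrable with positive mean. By dominated convergence, $\lambda^{-1}E\log g(\lambda\langle W,Y_0\rangle)$ tends to this mean as $\lambda\downarrow0$. Fix a $\lambda$ for which it is positive.

The functions $h_j$ approximate $\lambda W$ in probability, and $\log g$ is bounded and continuous. Hence $E\log g(\langle h_{j,0},Y_0\rangle)>0$ for some $j$. By the ergodic theorem, the corresponding product in $\Lambda_T$ tends to infinity almost surely. ∎

### A.3 Moment and tail bounds

In Lemmas 2 and 3, $x\sim N(0,\Sigma)$ with $\Sigma\preceq\kappa I$, $C=C(\kappa)$, and $f_W=\langle W,Y(X)\rangle$ for $W\in\mathbb S$.

**Lemma 2.** *We have $\|M(\Sigma)\|^2\le CN$, $E\|Y\|^4\le CN^4$ and $E\|\nabla f_W\|^2\le C\|W\|^2$. In particular, $\mathrm{Var}f_W\le C\|W\|^2$.*

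*Proof.* The first bound follows from (3), since $\|\Sigma\|\le\kappa\sqrt N$, $\|\mathcal R(\Sigma)\|_{spec}\le\kappa n$ and $\|\mathcal C(\Sigma)\|_{spec}\le\kappa m$. The second follows from $\|Y\|\le\|x\|^2+2\|x\|^4/N$.

For the third, take $\|W\|=1$ and write
$$f_W=x'W_-x+N^{-1}\|x\|^2x'W_+x-N^{-1}\langle W_+,X'X\otimes XX'\rangle.\tag{5}$$
We have $E\|W_\pm x\|^2\le\kappa$ and $E(x'W_+x)^2\le CN$. By (F1), the gradients of the first two terms have bounded second moments.

Write the last inner product as $\langle XX',\mathcal W(X'X)\rangle$, where $\mathcal W$ is a linear map between spaces of symmetric matrices with Hilbert–Schmidt norm at most one. Its gradient is
$$2\mathcal W(X'X)X+2X\mathcal W^*(XX').$$
Put $\mathcal C=\mathcal C(\Sigma)=E(X'X)$. Then
$$E\|\mathcal W(\mathcal C)X\|^2\le\kappa n\|\mathcal C\|^2\le\kappa^3N^2 .$$
Also $\mathrm{Var}\langle B,X'X\rangle\le2\kappa^2m\|B\|^2$ for symmetric $B$, so $E\|\mathcal W(X'X-\mathcal C)\|^2\le2\kappa^2m$. By (F1),
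$$E\|\mathcal W(X'X-\mathcal C)X\|^2\le CmN\le CN^2.$$
The term with $\mathcal W^*$ is handled symmetrically. The variance bound now follows from (F2). ∎

Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals one on $(-\infty,5\kappa]$ and zero on $[10\kappa,\infty)$. Put $Y^\circ=\chi(\|x\|^2/N)Y$. The next lemma follows the second-order concentration method of Adamczak and Wolff (2015).

**Lemma 3.** *We have $E\|Y-Y^\circ\|^2\le C$. For $|\lambda|\,|W|_\sharp\le1/C$,*
$$E\exp(\lambda\langle W,Y^\circ-EY^\circ\rangle)\le\exp(C\lambda^2\|W\|^2).$$

*Proof.* The chi-squared tail bound gives $P(\|x\|^2>5\kappa N)\le e^{-N}$. By Lemma 2,
$$E(\|Y\|^2;\|x\|^2>5\kappa N)\le CN^2e^{-N/2}\le C.$$
This proves the first claim. Together with Lemma 2 and the product rule, it also shows that $f^\circ=\langle W,Y^\circ\rangle$ satisfies $E\|\nabla f^\circ\|^2\le C\|W\|^2$.

In (5), the quadratic part is bounded by $|W|_\sharp\|x\|^2$. The quartic part is bounded by $2|W|_\sharp\|x\|^4/N$, because $X'X\otimes XX'$ is positive semidefinite with trace $\|x\|^4$. By polarization, on $\{\|x\|^2\le10\kappa N\}$ the derivatives of $f_W$ of order $l=0,1,2$ have operator norm at most $CN^{1-l/2}|W|_\sharp$. Those of $\chi(\|x\|^2/N)$ have norm at most $CN^{-l/2}$. Hence $\|\nabla^2f^\circ\|_{spec}\le C|W|_\sharp$ everywhere.

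Thus $\|\nabla f^\circ\|$ is $C|W|_\sharp$-Lipschitz and has mean at most $C\|W\|$. Since $|W|_\sharp\le2\|W\|$, its sub-Gaussian tail gives
$$E\exp(\pi^2\kappa\lambda^2\|\nabla f^\circ\|^2/8)\le\exp(C\lambda^2\|W\|^2)$$
in the stated range of $\lambda$. Now apply (F2). ∎

### A.4 Proofs of Theorems 4 and 5

From the first time an eigenvalue bound fails, replace $\Sigma_t$ by $I$ in Theorem 5, and $U_t,V_t$ by identity matrices in Theorem 4. This does not change the probability to be bounded. We may therefore assume that the bounds always hold.

Put $M_t=M(\Sigma_t)$, $\xi_t=Y_t-M_t$, $P_t=\sum_{s\le t}M_s$ and $G_t=\sum_{s\le t}\xi_s$. For $a\ge1$, let $\nu$ be the first $t$ with $\|P_t\|^2\ge aTN$.

**Lemma 4.** *Suppose that $x_t\mid\mathcal F_{t-1}\sim N(0,\Sigma_t)$ with $\Sigma_t\preceq\kappa I$. Let $\mathcal E$ be the event*
$$\nu\le T,\qquad|\langle P_\nu,G_\nu\rangle|\le\|P_\nu\|^2/4,\qquad\sum_{t\le\nu}\langle G_{t-1},M_t\rangle^2\le aT^2N^2 .$$
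*If $a\ge a_0(\alpha,\beta,\kappa,K)$, then $P(\phi_T=0,\mathcal E)\le\beta/2$.*

*Proof.* Expanding $\|P_\nu+G_\nu\|^2-\sum_{t\le\nu}\|Y_t\|^2$ gives
$$2TN\sum_{t\le\nu}D_t=\|P_\nu\|^2+2\langle P_\nu,G_\nu\rangle+\sum_{t\le\nu}\left\{2\langle G_{t-1},\xi_t\rangle-2\langle M_t,\xi_t\rangle-\|M_t\|^2\right\}.$$
By Lemma 2, $E\|G_t\|^2\le CTN^2$, and hence $E\sum_{t\le T}\langle G_{t-1},\xi_t\rangle^2\le CT^2N^2$. Also $\|M_t\|^2\le CN$ and $E\langle M_t,\xi_t\rangle^2\le CN$. So the last sum, stopped at $\nu\wedge T$, is $O_p(TN)$.

Next, $TND_t=\langle P_{t-1}+G_{t-1},M_t+\xi_t\rangle$, and $\|P_{t-1}\|^2<aTN$ for $t\le\nu$. By Lemma 2, the squares of $\langle P_{t-1},M_t\rangle$, $\langle P_{t-1},\xi_t\rangle$ and $\langle G_{t-1},\xi_t\rangle$, summed over $t\le\nu\wedge T$, have expectation at most $CaT^2N^2$. The fourth term is controlled on $\mathcal E$.

Therefore there is $C_1=C_1(\beta,\kappa)$ such that, on $\mathcal E$ and outside an event of probability $\beta/2$,
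$$\sum_{t\le\nu}D_t\ge a/4-C_1,\qquad\sum_{t\le\nu}D_t^2\le C_1a .$$
Fix $j$ with $2^{-j}\le1/(24cC_1)$. By Lemma 1,
$$\sum_{t\le\nu}\log g(2^{-j}D_t)\ge2^{-j}(a/8-C_1).$$
For large $a$, this exceeds $\log\{2j(j+1)/\alpha\}$. On $\mathcal E$ we have $aTN\le\|P_\nu\|^2\le CT^2N$, so $j\le T$ for large $a$. Hence $\Lambda_\nu\ge1/\alpha$. ∎

*Proof of Theorem 5.* Take $a=T\varepsilon^2$. If $\|\bar M\|\ge\varepsilon\sqrt N$, then $\nu\le T$. Let $\Pi$ be the projection onto the given linear space. By Lemma 2 and Doob's inequality, $\max_t\|\Pi G_t\|^2\le C_2kT$ with probability at least $1-\beta/2$. In that case
$$|\langle P_\nu,G_\nu\rangle|\le\|P_\nu\|\sqrt{C_2kT},\qquad\sum_{t\le T}\langle G_{t-1},M_t\rangle^2\le CC_2kT^2N .$$
So $\mathcal E$ occurs once $a$ is a large multiple of $1+k/N$. Lemma 4 completes the proof. ∎

*Proof of Theorem 4.* Take $r_0\le1/2$, so that $\Sigma_t\preceq2\kappa^2I$. Let $\mathbb B$ be the set of pairs of symmetric matrices $(A,B)$, of sizes $m$ and $n$, with spectral norms at most $\sqrt\kappa$. For such a pair, put
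$$U=A^2,\quad V=B^2,\quad S=B\otimes A,\quad J=SHS,\quad M_{A,B}=M(S^2+J).$$
Then $M_t=M_{A,B}$ at $(A,B)=(U_t^{1/2},V_t^{1/2})$.

*Step 1: expansion of $M_{A,B}$.* We have $J_\pm=SH_\pm S$ and $\mathcal Q(S^2)=0$. By (3),
$$M_{A,B}=J_-+\mathcal L+N^{-1}\mathcal Q(J)+4N^{-1}\{(S^2+J_+)J_-+J_-(S^2+J_+)\}_+,\tag{6}$$
where
$$N\mathcal L=\mathrm{tr}(S^2)J_++\mathrm{tr}(J)S^2-\mathcal C(S^2)\otimes\mathcal R(J)-\mathcal C(J)\otimes\mathcal R(S^2).$$
For any $W\in\mathbb S$,
$$\|\mathcal R(W)\|\le\sqrt n\|W\|,\quad\|\mathcal R(W)\|_{spec}\le n\|W_+\|_{spec},\quad|\mathrm{tr}\,W|\le\min\{\sqrt N\|W\|,N\|W_+\|_{spec}\},$$
and the bounds for $\mathcal C(W)$ are the same with $m$ in place of $n$.

It follows that $\|\mathcal L\|\le C\|H\|$ and $\|N^{-1}\mathcal Q(J)\|\le Cr_0\|H\|$, and that both matrices have spectral norm at most $C$. The last term of (6) has Frobenius norm at most $C\|H_-\|/N\le C$. Thus, uniformly on $\mathbb B$,
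$$\|M_{A,B}\|\le C\|H\|,\qquad|M_{A,B}|_\sharp\le C.\tag{7}$$

*Step 2: the departures do not cancel over time.* Suppose now that $A,B\succeq\kappa^{-1/2}I$. Then
$$\langle J_-,H_-\rangle=\|S^{1/2}H_-S^{1/2}\|^2\ge\kappa^{-2}\|H_-\|^2 .$$
Define $\mathcal P_U(F)=AFA-U\,\mathrm{tr}(UF)/\mathrm{tr}(U)$. This operator is self-adjoint on traceless symmetric matrices $F$, and
$$\langle F,\mathcal P_UF\rangle=\min_{u\in\mathbb R}\|A^{1/2}(F-uI)A^{1/2}\|^2\ge\kappa^{-1}\|F\|^2 .$$
Define $\mathcal P_V$ in the same way. Since the partial traces of $H$ vanish, $H_+$ is a sum of Kronecker products of traceless symmetric matrices. Expanding on each such product shows that
$$\mathcal L=N^{-1}\mathrm{tr}(U)\,\mathrm{tr}(V)\,(\mathcal P_V\otimes\mathcal P_U)H_+ .$$
Hence $\langle\mathcal L,H_+\rangle\ge\kappa^{-4}\|H_+\|^2$.

Average (6) over $t$, and pair the result with $H_-$ and with $H_+$. This gives
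$$\|\bar M_-\|\ge\kappa^{-2}\|H_-\|,\qquad\|\bar M_+\|\ge\kappa^{-4}\|H_+\|-C\|H_-\|-Cr_0\|H\| .$$
For small $r_0(\kappa)$, we conclude that $\|\bar M\|\ge c_1\|H\|$, where $c_1=c_1(\kappa)\in(0,1]$. With $a=c_1^2T\varepsilon^2$, we therefore have $\nu\le T$ and $a\le T$.

*Step 3: the feedback cannot align with the noise.* Put $k=m^2+n^2$ and
$$\Xi=\max_{t\le T}\sup_{\mathbb B}|\langle G_t,M_{A,B}\rangle| .$$
Let $G_t^\circ$ be the sum of the conditionally centered variables $Y_s^\circ$, $s\le t$, with Lemma 3 applied for the bound $2\kappa^2$. By that lemma and Doob's inequality, $\max_t\|G_t-G^\circ_t\|=O_p(\sqrt T)$.

For fixed $(A,B)$, Lemma 3 and (7) give an exponential supermartingale. Ville's inequality then yields, for $u>0$,
$$P\Big\{\max_t|\langle G_t^\circ,M_{A,B}\rangle|>C\big(\|H\|\sqrt{Tu}+u\big)\Big\}\le2e^{-u}.\tag{8}$$

The map $(A,B)\mapsto\langle G^\circ_t,M_{A,B}\rangle$ is a polynomial of degree at most eight, and $\mathbb B$ is the unit ball of a normed space of dimension at most $k$. Such a polynomial is Lipschitz on $\mathbb B$, with constant at most an absolute multiple of its supremum norm. Indeed, restriction to lines through the origin bounds its homogeneous parts, and polarization bounds their derivatives. Its supremum is therefore at most twice its maximum over a fixed net of $e^{Ck}$ points.

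A union bound in (8) shows that, with probability at least $1-\beta/2$,
$$\Xi\le C_3\big(\varepsilon\sqrt{TNk}+k\big).$$
If $T\varepsilon^2$ is a large multiple of $k/N=m/n+n/m$, the right side is at most $aN/4$. Then
$$|\langle P_\nu,G_\nu\rangle|\le T\Xi\le\|P_\nu\|^2/4,\qquad\sum_{t\le T}\langle G_{t-1},M_t\rangle^2\le T\Xi^2\le aT^2N^2 .$$
So $\mathcal E$ occurs, and Lemma 4 completes the proof. ∎

### A.5 Proof of Theorem 6

*Part (i).* Choose disjoint row sets $I_1,I_2$ of size $\lfloor m/2\rfloor$, and disjoint column sets $J_1,J_2$ of size $\lfloor n/2\rfloor$. Put $d=\lfloor m/2\rfloor\lfloor n/2\rfloor\ge N/9$ and $\delta=b/\sqrt T$, with $b\le1/2$. Let $O$ be a Haar orthogonal $d\times d$ matrix. Let $H$ have the block $\delta O$ in position $(I_1\times J_1,\,I_2\times J_2)$, its transpose in the opposite position, and zeros elsewhere.

Both partial traces of $H$ vanish. The matrices $H$ and $H^\sharp$ have disjoint supports, so
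$$\|H_-\|^2=\delta^2d\ge b^2N/(9T).$$

We also have $|H|_\sharp\le\delta(1+\|\tilde O\|_{spec})$, where $\tilde O$ is a fixed $d\times d$ rearrangement of the entries of $O$. To bound this norm we use the comparison argument of Marcus and Pisier (1981). Write a standard Gaussian matrix in polar form as $\mathsf G=O(\mathsf G'\mathsf G)^{1/2}$. Then $E(\mathsf G\mid O)=\gamma_dO$ for a scalar $\gamma_d$. Hölder's inequality, with $E\,\mathrm{tr}(\mathsf G'\mathsf G)=d^2$ and $E\,\mathrm{tr}\{(\mathsf G'\mathsf G)^2\}\le3d^3$, gives $\gamma_d\ge\sqrt{d/3}$. A rearrangement of $\mathsf G$ is again standard Gaussian. By Jensen's inequality and (F4), $E\|\tilde O\|_{spec}\le2\sqrt3$. Thus $P(|H|_\sharp>r_0)\le5b/r_0$.

Let $\ell$ be the likelihood ratio of the mixture over $H$ with respect to i.i.d. $N(0,I)$ data. For an independent copy $H^*$ of $H$, Gaussian integration gives
$$E_0\ell^2=E\det(I-HH^*)^{-T/2}=E\det(I-\delta^2O)^{-T}.$$
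We use three identities for Schur functions (Macdonald, 1995, Sections I.4, I.5 and VII.3):

- $\prod_i\det(I-z_iO)^{-1}=\sum_\mu s_\mu(z)s_\mu(O)$.
- $Es_\mu(O)$ equals one if $\mu$ has at most $d$ parts, all even, and equals zero otherwise.
- $\sum_{\mu\text{ even}}s_\mu(z)=\prod_{i\le j}(1-z_iz_j)^{-1}$.

Taking $z_1=\dots=z_T=\delta^2$, we obtain
$$E_0\ell^2\le(1-\delta^4)^{-T(T+1)/2}\le e^{2b^4}.$$
So under the mixture, the event $\{\phi=0,\ |H|_\sharp\le r_0\}$ has probability at least
$$1-\alpha-(e^{2b^4}-1)^{1/2}-5b/r_0 .$$
This exceeds $\beta$ for small $b$, and some admissible $H$ then satisfies the claim.

*Part (ii).* Let $L$ be a large integer, $\psi=L\max\{T,N\}$ and $q=\psi+N+1$. Let $\Omega=\mathsf G\mathsf G'/\psi$, where $\mathsf G$ is $N\times q$ standard Gaussian, and put $\Sigma=\Omega^{-1}$. Given $\Sigma$, draw $y_1,\dots,y_T$ independently from $N(0,\Sigma)$. Define
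$$\hat\Sigma_t=\frac{\psi I+\sum_{s<t}y_sy_s'}{\psi+t-1},\qquad x_t=\hat\Sigma_t^{-1/2}y_t .$$
The $y_s$ can be recovered recursively from the $x_s$. For each fixed $\Sigma$, the process $x_t$ is therefore conditionally Gaussian given its own past, with covariance
$$\Sigma_t=\hat\Sigma_t^{-1/2}\,\Sigma\,\hat\Sigma_t^{-1/2}.$$

Now average over $\Sigma$. By inverse Wishart conjugacy, $y_t$ given the past is multivariate $t$, with $\psi+t+1$ degrees of freedom and covariance $\hat\Sigma_t$. So the $x_t$ are independent spherical $t$ vectors. Equivalently, they are standard Gaussian vectors multiplied by independent random scales. Placing the scales in $\mathcal F_0$ shows that the mixture belongs to $\mathcal H_0(64)$. Hence $P(\phi=0)\ge1-\alpha$ under the mixture.

It remains to show that the departure is large. Put $\omega=N/\sqrt\psi$. The $O_p$ bounds below are uniform for large $L$.

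By (F4), $\|\Omega-I\|_{spec}$ and $\|\Sigma-I\|_{spec}$ are $O_p(L^{-1/2})$. The Wishart matrix $\Omega$ has mean $(q/\psi)I$, and its covariance operator on $\mathbb S$ is $2q/\psi^2$ times the identity. Since $\dim\mathbb S_-=m(m-1)n(n-1)/4\ge N^2/16$, we get
$$E\|\Omega-I\|^2\le C\omega^2,\qquad E\|\Omega_-\|^2\ge\omega^2/8 .$$
By (F3), $P(\|\Omega_-\|\le u\omega)\le Cu^{1/2}$. The identity $\Sigma+\Omega-2I=-(\Sigma-I)(\Omega-I)$ gives
$$\|\Sigma_-+\Omega_-\|=O_p(L^{-1/2}\omega).$$

Next, write
$$(\psi+t-1)(\hat\Sigma_t-I)=\sum_{s<t}(y_sy_s'-\Sigma)+(t-1)(\Sigma-I).$$
Doob's inequality, applied given $\Sigma$, yields
$$\max_t\|\hat\Sigma_t-I\|=O_p(\sqrt TN/\psi+T\omega/\psi)=O_p(L^{-1/2}\omega).$$
By (F4),
$$\max_t\|\hat\Sigma_t-I\|_{spec}\le\psi^{-1}\Big(T+\Big\|\sum_{s\le T}y_sy_s'\Big\|_{spec}\Big)=O_p(L^{-1}).$$
Consequently,
$$\max_t\|\Sigma_t-\Sigma\|=O_p(L^{-1/2}\omega),\qquad\max_t\|\Sigma_t-I\|_{spec}=O_p(L^{-1/2}).$$

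Choose $u$ small, and then $L$ large. With probability greater than $\alpha+\beta$, all $\Sigma_t$ lie between $I/2$ and $2I$, and
$$\|\bar M\|\ge\Big\|T^{-1}\sum_t(\Sigma_t)_-\Big\|\ge u\omega/2 .$$
Here $\omega^2=L^{-1}N\min\{1,N/T\}$. So, with $c_0\le u^2/(4L)$, the event in part (ii) has probability greater than $\beta$ under the mixture. It therefore has probability greater than $\beta$ for some fixed $\Sigma$. ∎
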